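# Optimal Agnostic Classification with the Solid-Angle Vote

Claude

*Autonomous unpublished manuscript*

## Abstract

On separable data, the Gaussian mixture of sigmoids converges to a *solid-angle vote* over the separating directions as the prior scale grows (Di Gennaro et al., 2026). We extend this vote to arbitrary data by letting the directions with the fewest training mistakes vote, and we determine its risk. For every distribution on $\mathbb R^d\times\{\pm1\}$, one direction drawn from the vote has error at most

$$L^\star+O\left(\sqrt{\frac{L^\star(d+\log(1/\delta))}{n}}+\frac{d+\log(1/\delta)}{n}\right)$$

with probability $1-\delta$, where $L^\star$ is the error of the best halfspace. This is the minimax rate at each noise level. It was previously attained only by an improper learner. The same bound holds for maximum-margin tie-breaking, for linear multiclass prediction with any number of labels, and for bounded quasi-convex losses. We also prove that *every* empirical risk minimizer over halfspaces attains the optimal square-root term, which removes the factor $\sqrt{\log(1/L^\star)}$ from the classical bound. Finally, we show that a VC class has this last property if and only if its hollow star number is finite.

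## 1 Introduction

In linear classification, a learner receives $n$ independent examples from an unknown distribution $P$ on $\mathbb R^d\times\{\pm1\}$. It seeks a vector $\theta$ whose error $L(\theta)=P(y\langle\theta,x\rangle\le0)$ is close to $L^\star=\inf_\theta L(\theta)$. Bayesian logistic regression approaches this task with a mixture of sigmoids under a Gaussian prior of scale $B$. Di Gennaro, Chakraborty and Zhivotovskiy (2026) showed that on separable data this mixture has a limit as $B\to\infty$. They call it the solid-angle vote: the probability of a label is the fraction of separating directions that predict it. The vote has no tuning parameter. However, it is defined only for separable data, and their guarantee deteriorates as the margin shrinks.

Without assumptions on $P$, the benchmark for the excess risk at confidence $1-\delta$ is

$$\Phi(d):=\sqrt{\frac{L^\star\,(d+\log(1/\delta))}{n}}+\frac{d+\log(1/\delta)}{n}.\tag{1}$$

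In the usual nontrivial range of parameters, no learner can guarantee a smaller order (Devroye et al., 1996, Chapter 14; see also Mathiasen et al., 2026). The hard distributions are supported on a shattered set, so this applies to halfspaces. Bousquet et al. (2020) proved that the hard-margin Support Vector Machine (SVM) attains (1) on separable data. Mathiasen et al. (2026) recently attained it for all $L^\star$, with a learner that is *improper*: its output need not be a halfspace. This suggests a first question.

> ***Q1.** Can a single halfspace, drawn from a solid-angle vote, attain the rate (1) for every distribution?*

The obvious proper learner is an empirical risk minimizer (ERM). For a class of VC dimension $d$, the classical bound on its excess risk (Vapnik and Chervonenkis, 1974; Li et al., 2001) has order

$$\sqrt{\frac{L^\star\,(d\log(1/L^\star)+\log(1/\delta))}{n}}+\frac{d\log(n/d)+\log(1/\delta)}{n}.\tag{2}$$

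Hanneke et al. (2024) constructed classes on which every proper learner pays the factor $\sqrt{\log(1/L^\star)}$. For halfspaces, this factor is present in uniform convergence. Indeed, let $x$ be uniform on a circle with all labels negative. There are about $1/\tau$ halfplanes with disjoint error regions of mass $\tau$, and for large $n$ their largest empirical deviation has order $\sqrt{\tau\log(1/\tau)/n}$. This brings us to a second question.

> ***Q2.** Does ERM over halfspaces pay the factor $\sqrt{\log(1/L^\star)}$? For which classes is it avoidable?*

We answer both questions by studying the hypotheses that are *nearly optimal*. None of the halfplanes in the example is nearly optimal, because a single halfplane avoids all their mistakes. We show that this is typical. Two halfspaces with small error can be improved simultaneously unless they are far apart in a space of low entropy. Near-optimal halfspaces cannot be improved, so they have small covering numbers, even though the halfspaces with error at most $2L^\star$ may not.

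### 1.1 Summary of key contributions

- We prove that a uniformly random direction among those with the fewest training mistakes attains (1) (Theorem 1). The rule uses neither $L^\star$ nor $\delta$, and the bound involves no norm, margin or prior mass. Running the SVM on a largest separable subsample attains the same rate (Theorem 3). To our knowledge, these are the first optimal proper agnostic learners for halfspaces. The results hold whenever the parameters that classify an example correctly form an open convex set, even if the VC dimension is infinite.

- We prove that every ERM over halfspaces satisfies (2) without the factor $\log(1/L^\star)$ (Theorem 5). For a general VC class, either every ERM has the optimal dependence on $L^\star$ in the square-root term, or no proper learner does. The hollow star number decides which case occurs (Theorem 6 and Corollary 7).

### 1.2 Related Work

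Table 1 compares the known guarantees for halfspaces with ours.

| Learner | Proper | Excess risk |
|---|---|---|
| Any ERM, classical analysis | yes | $\sqrt{L^\star d\log(1/L^\star)/n}+d\log(n/d)/n$ |
| SVM (Bousquet et al., 2020) | yes | $d/n$, separable case only |
| Hanneke et al. (2024) | no | $\sqrt{L^\star d/n}+d\log^5(n/d)/n$ |
| Asilis et al. (2025) | no | $L^\star+d/n$ |
| Mathiasen et al. (2026) | no | $\sqrt{L^\star d/n}+d/n$ |
| Any ERM (Theorem 5) | yes | $\sqrt{L^\star d/n}+d\log(n/d)/n$ |
| Draw from the solid-angle vote (Theorem 1) | yes | $\sqrt{L^\star d/n}+d/n$ |

*Table 1: Excess risk for halfspaces in $\mathbb R^d$, up to constants, at constant confidence.*

**Bayesian classification.** Haussler et al. (1994) obtained expected error $O(d/n)$ for a random consistent hypothesis when the target is itself drawn from the prior. For a fixed target, the PAC-Bayesian bounds of McAllester (1999) and the margin bound of Di Gennaro et al. (2026) depend on prior mass. Livni and Moran (2020) showed that PAC-Bayesian bounds cannot give a distribution-free guarantee even for thresholds.

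**Proper learning.** The closest work is Bousquet et al. (2020). They connected optimal proper learning in the realizable case to Helly-type numbers and analyzed the SVM through stable compression. Our thinning property is a randomized form of stable compression, and Theorem 6 is an agnostic counterpart of their characterization. Hanneke and Kontorovich (2021) gave agnostic deviation bounds for stable compression schemes. These do not apply to our rules, since deleting one example can change which separable subsample is largest. Refinements of (2) through the disagreement coefficient or the star number (Giné and Koltchinskii, 2006; Hanneke, 2016) do not help in the worst case, because the star number of halfplanes is infinite.

**Few violated constraints.** Counting solutions that violate few constraints by random sampling is an idea of Clarkson and Shor (1989), developed for optimization by Matoušek (1995). A similar count appears in the sampling-and-discarding bounds of Campi and Garatti (2011). A union bound over these solutions leaves a factor $\sqrt{\log(nL^\star/d)}$. We apply the sampling idea at every scale, which makes chaining possible. Building covers from a realizable learner also appears in Hopkins et al. (2022). Lemma 12 adapts the sequential construction of Simon (2015) and the projection step of Bousquet et al. (2020). Theorem 6(iii) adapts the lower bound of Hanneke et al. (2024).

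## 2 Preliminaries

A learning problem consists of a hypothesis set $\mathcal H$ and a loss $\ell(h,z)\in\{0,1\}$. We write $L(h)=\mathbb E_{z\sim P}\,\ell(h,z)$ and $L^\star=\inf_{h\in\mathcal H}L(h)$. A finite sample is *feasible* if some hypothesis makes no mistake on it. Samples are indexed families, so repeated examples count separately. A learner is *proper* if its output lies in $\mathcal H$. We assume throughout that losses and learners are measurable.

A problem is *convex of dimension $d$* if $\mathcal H$ is a nonempty open convex set $\Theta\subseteq\mathbb R^d$ and, for every $z$, the set

$$K_z=\{\theta\in\Theta:\ell(\theta,z)=0\}$$

is open and convex, possibly empty. For a subsample $T$, let $K_T=\Theta\cap\bigcap_{i\in T}K_{z_i}$. A *prior* is a log-concave probability density $\pi$ that is positive on $\Theta$ and zero elsewhere.

Halfspaces correspond to $K_{(x,y)}=\{\theta:y\langle\theta,x\rangle>0\}$, and an intercept costs one extra coordinate. Linear multiclass prediction with a finite label set and a feature map $\Psi$ (Daniely and Shalev-Shwartz, 2014) corresponds to

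$$K_{(x,y)}=\{\theta:\langle\theta,\Psi(x,y)-\Psi(x,y')\rangle>0\text{ for all }y'\ne y\}.$$

**Notation.** We write $[m]=\{1,\dots,m\}$ and $\sigma(s)=1/(1+e^{-s})$. The symbol $\triangle$ denotes symmetric difference, and logarithms are natural. The letter $C$ denotes an absolute constant that may change between occurrences. An *$r$-thinning* of a finite set keeps each element independently with probability $r$.

### 2.1 The solid-angle vote on non-separable data

Let $M(\theta)$ be the number of training mistakes of $\theta$, and let $\widehat H$ be the set of minimizers of $M$. In a convex problem, $\widehat H$ is the disjoint union of the sets $K_T$ over the largest feasible subsamples $T$. It is therefore open and nonempty, and we can define

$$\hat\rho=\pi(\,\cdot\mid\widehat H\,).\tag{3}$$

For halfspaces with the standard Gaussian prior, the direction of $\theta\sim\hat\rho$ is uniform on $\widehat H\cap\mathbb S^{d-1}$. The *solid-angle vote* is the forecast $\hat p(x,y)=\hat\rho(y\langle\theta,x\rangle>0)$. For separable data and $x\neq0$, it is the vote of Di Gennaro et al. (2026).

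On general data, it is still a limit of mixtures of sigmoids. Run Exponential Weights with prior $\mathcal N(0,B^2I_d)$ on the smoothed experts $(1-\alpha)\sigma(y\langle\theta,x\rangle)+\alpha/2$, where $0<\alpha<1$. By dominated convergence, as $B\to\infty$ the posterior of $\theta/B$ tends to the density proportional to

$$e^{-\|\theta\|^2/2}\Big(\frac{\alpha}{2-\alpha}\Big)^{M(\theta)}.$$

This tends to (3) as $\alpha\to0$.

## 3 Risk bounds for the solid-angle vote

Our main result answers Q1. Complete proofs of all statements are in the appendix.

**Theorem 1.** *Consider a convex problem of dimension $d$, any prior, any distribution $P$, any $n\ge1$ and any $\delta\in(0,1)$. With probability at least $1-\delta$ over the sample and $\hat\theta\sim\hat\rho$,*

$$L(\hat\theta)\le L^\star+C\sqrt{\frac{L^\star(d+\log(1/\delta))}{n}}+C\,\frac{d+\log(1/\delta)}{n}.$$

*With probability at least $1-\delta$ over the sample alone, the same bound holds for $\int L\,d\hat\rho$.*

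For halfspaces, $\int L\,d\hat\rho=\mathbb E_{(x,y)\sim P}[1-\hat p(x,y)]$ is the absolute loss of the vote.

The proof uses only one property of the prior. A *refitting rule* assigns to each feasible sample $T$ a probability measure $\rho_T$ on $\mathcal H$. We require that $\rho_T$ does not depend on the order of $T$ and is concentrated on hypotheses with no mistake on $T$. For $D\ge1$, the rule is *$D$-thinnable* if, for every feasible $T$ and every $r\in(0,1]$, an $r$-thinning $R$ of $T$ satisfies

$$\mathbb E_R\,\rho_R\ \ge\ (r/2)^D\rho_T\qquad\text{as measures.}\tag{4}$$

**Proposition 2.** *(i) In a convex problem of dimension $d$, the rule $\rho_T=\pi(\cdot\mid K_T)$ is $Cd$-thinnable for every prior $\pi$.*

*(ii) For halfspaces in $\mathbb R^d$, the point mass at the hard-margin SVM solution is a $d$-thinnable rule.*

*Sketch of proof.* The SVM solution is determined by $d$ examples, which survive thinning with probability $r^d$. The volume of $K_T$ is not determined by few examples, but its width in each direction is. The Blaschke–Santaló and Bourgain–Milman inequalities express inverse volume through widths, up to a factor $C^d$. ∎

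Given a refitting rule, a *discard-and-refit* learner selects a largest feasible subsample $T$ in any way and then draws $\hat h\sim\rho_T$. Sampling from (3) is the case in which $T$ is selected with probability proportional to $\pi(K_T)$.

**Theorem 3.** *In any learning problem, every discard-and-refit learner with a $D$-thinnable rule satisfies $L(\hat h)\le L^\star+C\,\Phi(D)$ with probability at least $1-\delta$.*

*Sketch of proof.* Add a ghost sample. Let $k$ be the least number of mistakes that a hypothesis makes on all $2n$ examples.

**1) One-sided approximation.** Thinning yields a single measure on $\mathcal H$ with the following property. For each hypothesis $h$ with at most $k+\varepsilon$ mistakes, the hypotheses that add at most $\varepsilon$ *new* mistakes to those of $h$ have mass at least $(C(1+k/\varepsilon))^{-D}$.

**2) Entropy of near-optimal hypotheses.** Suppose one hypothesis approximates two near-optimal hypotheses in this sense. It must itself make $k$ mistakes, so the two share almost all their mistakes. The entropy at scale $\varepsilon$ is therefore of order $D\log(e+k/\varepsilon)$, in place of the usual $d\log(n/\varepsilon)$. Chaining gives fluctuations of order $\sqrt{kD}+D$.

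**3) Refitting.** The discarded examples extend to a minimal set of mistakes on all $2n$ examples. There are only $(C(1+k/D))^D$ relevant minimal sets. Refitting therefore adds $O(D\log(e+k/D))=O(\sqrt{kD}+D)$ mistakes. ∎

**Corollary 4.** *(i) Let $f(\theta,z)\in[0,1]$ be a loss whose sublevel sets $\{\theta\in\Theta:f(\theta,z)<u\}$ are open and convex. Attach an independent uniform $u_i\in[0,1]$ to each example, and form (3) for the loss $\mathbf 1\{f(\theta,z)\ge u\}$. Then Theorem 1 holds with $L(\theta)=\mathbb Ef(\theta,z)$.*

*(ii) For halfspaces and i.i.d. data, let $\hat p_t$ be the solid-angle vote of the first $t-1$ examples. Then*

$$\mathbb E\sum_{t=1}^n\big(1-\hat p_t(x_t,y_t)\big)\le nL^\star+C\sqrt{nL^\star d}+Cd\log(e+n/d).$$

Part (i) covers the sigmoid loss $1-\sigma(y\langle\theta,x\rangle)$ and its square on a ball of any radius $B\le\infty$. The bound depends neither on $B$ nor on the size of the features.

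**Remark.** These guarantees are statistical, and they concern bounded losses rather than the log-loss. The SVM version needs one ERM computation and one SVM computation. ERM over halfspaces is NP-hard when $d$ is part of the input (Johnson and Preparata, 1978).

## 4 Arbitrary tie-breaking and Helly geometry

### 4.1 Every empirical risk minimizer over halfspaces

The first two steps above describe the hypothesis class and do not involve the learner. They therefore apply however ties are broken.

**Theorem 5.** *Let $\hat\theta$ be any ERM over halfspaces in $\mathbb R^d$. For every distribution, with probability at least $1-\delta$,*

$$L(\hat\theta)\le L^\star+C\,\Phi(d)+C\,\frac{d\log(e+n/d)}{n}.$$

*Sketch of proof.* Replace the refitting step by the standard VC bound for consistent hypotheses. ∎

Thus every ERM over halfspaces is minimax optimal once $L^\star\ge(d/n)\log^2(e+n/d)$. Below this level, tie-breaking can matter. On separable data, some ERMs over halfplanes have error of order $\log(n)/n$ (Hanneke, 2016).

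### 4.2 General VC classes

Let $\mathcal H$ be a class of binary classifiers. Following Bousquet et al. (2020), a *hollow star* is a finite infeasible sample that becomes feasible when any one example is removed. The *hollow star number* $\kappa$ is the supremum of the sizes of hollow stars. The class is *closed* if every infeasible set of labeled examples, finite or not, has a finite infeasible subset. For closed classes, $\kappa$ is also called the dual Helly number.

**Theorem 6.** *Let $\mathcal H$ have VC dimension $d$, with $1\le d<\infty$, and hollow star number $\kappa$.*

*(i) If $\kappa<\infty$, then every ERM satisfies, with probability at least $1-\delta$,*

$$L(\hat h)\le L^\star+C\,\Phi\big(d\kappa\log(e\kappa)\big)+C\,\frac{d\log(e+n/d)}{n}.$$

*(ii) If $\kappa<\infty$ and $\mathcal H$ is closed, then some proper learner satisfies $L(\hat h)\le L^\star+C_{d,\kappa}\Phi(1)$ with probability at least $1-\delta$. The constant depends only on $d$ and $\kappa$.*

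*(iii) Suppose $\mathcal H$ has a hollow star of size $s\ge16$, and let $n\ge2s\log s$. For every proper learner there is a distribution with $L^\star\in[1/(2s),1/s]$ under which, with probability at least $1/2$,*

$$L(\hat h)\ge L^\star+\tfrac12\sqrt{L^\star\log(s)/n}.$$

*Sketch of proof.* For the upper bounds, we approximate a hypothesis by $\kappa+1$ others, each imitating it on the mistakes of the previous ones. Some member of $\mathcal H$ errs only where at least two of them err, and it provides the one-sided approximation. For the lower bound, a proper learner must identify the lightest point of the hollow star. ∎

Call a learner *first-order optimal* for $\mathcal H$ if there are a constant $C_{\mathcal H}$ and a sequence $r_n=o(n^{-1/2})$ such that, for all $P$ and $n$, its excess risk is at most $C_{\mathcal H}\sqrt{L^\star/n}+r_n$ with probability at least $2/3$.

**Corollary 7.** *For a class of finite positive VC dimension, the following are equivalent:*

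1. *The hollow star number is finite.*
2. *Every ERM is first-order optimal.*
3. *Some proper learner is first-order optimal.*

**Remark.** In the realizable case, the star number governs the worst ERM, while the hollow star number governs the best proper learner. Corollary 7 shows that this distinction disappears in the leading agnostic term. We do not claim that the dependence on $\kappa$ in Theorem 6 is sharp.

## 5 Conclusions

The solid-angle vote extends to non-separable data, and one halfspace drawn from it is a minimax optimal agnostic learner. The reason is that near-optimal halfspaces have much smaller entropy than uniform convergence suggests, and the hollow star number determines which other classes behave this way. Two questions remain open. The first is the correct dependence on $\kappa$ in Theorem 6. The second is which noise assumptions allow these rates to be attained in polynomial time.

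# Appendix

## A Proof of Proposition 2

Part (i) is a Helly-type statement for volume, in the spirit of Bárány et al. (1982). We use two classical facts.

**(H)** Suppose finitely many convex sets in $\mathbb R^d$ have a common point, and a convex set $Q$ is disjoint from their intersection. Then $Q$ is disjoint from the intersection of at most $d$ of them. Indeed, Helly's theorem gives at most $d+1$ sets with empty intersection, and $Q$ must be among them.

**(V)** For a bounded convex set $Q\subset\mathbb R^d$ with nonempty interior, let

$$Q^*=\Big\{u:\ \sup_{\theta\in Q}\langle u,\theta\rangle-\inf_{\theta\in Q}\langle u,\theta\rangle\le1\Big\}$$

be the polar of $Q-Q$. Let $\omega_d$ be the volume of the unit ball. For an absolute constant $c_0>0$,

$$c_0^d\,\omega_d^2\le\operatorname{vol}(Q)\operatorname{vol}(Q^*)\le\omega_d^2.$$

The upper bound follows from the Blaschke–Santaló inequality for $Q-Q$. The lower bound follows from the reverse inequality of Bourgain and Milman (1987) and the Rogers–Shephard bound $\operatorname{vol}(Q-Q)\le4^d\operatorname{vol}(Q)$. See Schneider (2014).

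*Proof of (ii).* The SVM solution $w_T$ is the unique point of least norm satisfying $y_i\langle w,x_i\rangle\ge1$ for all $i\in T$. Apply (H) to these constraints and the set $\{w:\|w\|<\|w_T\|\}$. We obtain $I\subseteq T$ with $|I|\le d$ such that $w_R=w_T$ whenever $I\subseteq R\subseteq T$. An $r$-thinning contains $I$ with probability at least $r^d$. ∎

*Proof of (i).* Write $\pi=e^{-V}$, with $V$ convex. Let $v=\inf_{K_T}V$, which is finite because log-concave densities are bounded. Fix $\theta_0\in K_T$ with $V(\theta_0)\le v+d$. For $I\subseteq T$, put

$$Q_I=K_I\cap\{V\le v+2d\}.$$

By (H) applied to $\{V<v\}$, there is $I_0\subseteq T$ with $|I_0|\le d$ such that $V\ge v$ on $K_{I_0}$.

We first compare prior mass with volume. Let $I_0\subseteq I\subseteq T$, and let $s\ge1$ be an integer. By convexity, the map $\theta\mapsto\theta_0+(\theta-\theta_0)/s$ sends $K_I\cap\{V\le v+sd\}$ into $Q_I$. That set therefore has volume at most $s^d\operatorname{vol}(Q_I)$. Since $se^{1-s}\le1$,

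$$\pi(K_I)\le e^{-v}\operatorname{vol}(Q_I)\sum_{s\ge1}(se^{1-s})^d\le3e^{-v}\operatorname{vol}(Q_I).\tag{5}$$

In particular, $Q_T$ has positive volume. Every $Q_I$ contains $Q_T$ and has volume at most $e^{v+2d}$, so it is bounded and (V) applies to it. We also have

$$\pi(K_T)\ge e^{-v-2d}\operatorname{vol}(Q_T).\tag{6}$$

Now fix $u\in Q_T^*$. Apply (H) to the convex set

$$\Big\{\theta:V(\theta)\le v+2d,\ \langle u,\theta\rangle>\sup_{Q_T}\langle u,\cdot\rangle\Big\}$$

and to the corresponding set for $-u$. This gives $I_u\subseteq T$ with $|I_u|\le2d$ such that $u\in Q_I^*$ whenever $I_u\subseteq I\subseteq T$. An $r$-thinning $R$ contains $I_0\cup I_u$ with probability at least $r^{3d}$. Integrating over $u$ gives

$$\mathbb E\big[\operatorname{vol}(Q_R^*)\mathbf 1\{I_0\subseteq R\}\big]\ge r^{3d}\operatorname{vol}(Q_T^*).$$

Combining this with (5), (V) and (6), we obtain

$$\mathbb E\frac1{\pi(K_R)}\ge\frac{e^v}{3\omega_d^2}\,r^{3d}\operatorname{vol}(Q_T^*)\ge\frac{e^vc_0^d\,r^{3d}}{3\operatorname{vol}(Q_T)}\ge\frac{(c_0e^{-2})^d\,r^{3d}}{3\,\pi(K_T)}.$$

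On $K_T$, the measure $\mathbb E\rho_R$ has density $\pi(\theta)\,\mathbb E[1/\pi(K_R)]$. Hence (4) holds for any $D\ge3d$ with $2^{-D}\le(c_0e^{-2})^d/3$. ∎

## B Error sets on a finite population

Fix a population $W=(z_1,\dots,z_{2n})$, and identify subsamples with subsets of $[2n]$. The *error set* of $h$ is $E(h)=\{i:\ell(h,z_i)=1\}$. Let $k$ be the least size of an error set. Let $\mathcal M$ be the family of error sets that are minimal under inclusion, and define

$$\mathcal M_\eta=\{A\in\mathcal M:|A|\le k+\eta\},\qquad U_\varepsilon(A)=\{h\in\mathcal H:|E(h)\setminus A|\le\varepsilon\}.$$

We say that $W$ satisfies the *mass condition with parameter $D\ge1$* if the following holds. For every $\varepsilon\ge6D$ there are measures $\mu,\mu'$ on $\mathcal H$, each of total mass at most one, such that every error set $A$ with $|A|\le k+\varepsilon$ satisfies

$$\mu(U_\varepsilon(A))\ge\Big(80\Big(1+\frac k\varepsilon\Big)\Big)^{-D},\qquad\mu'(U_0(A))\ge\Big(80\Big(1+\frac{k+\varepsilon}D\Big)\Big)^{-D}.\tag{7}$$

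### B.1 One-sided approximation and entropy

**Lemma 8.** *If the problem has a $D$-thinnable rule, then every population satisfies the mass condition with parameter $D$.*

*Proof.* Put $a=k+\varepsilon$ and $q=D/(a+D)$. Let $R$ be a $q$-thinning of $[2n]$, and set

$$\mu=\mu'=\mathbb E\big[\rho_R\mathbf 1\{R\text{ is feasible}\}\big].$$

Fix an error set $A$ with $|A|\le a$. Its complement $F$ is feasible. Write $F_p$ for a $p$-thinning of $F$.

The set $R$ avoids $A$ with probability at least $(1-q)^a=(1+D/a)^{-a}\ge e^{-D}$. On that event it is distributed as $F_q$. For $q\le p\le1$, the set $F_q$ is a $(q/p)$-thinning of $F_p$. Therefore (4) gives

$$\mu\ge e^{-D}\Big(\frac q{2p}\Big)^D\,\mathbb E\rho_{F_p}.\tag{8}$$

Take $p=1$. Since $\rho_F(U_0(A))=1$, we get $\mu(U_0(A))\ge(2e(1+a/D))^{-D}$. This implies the second bound in (7).

Next take $p=6D/\varepsilon$, which lies in $[q,1]$. Let $R'$ be a $\frac12$-thinning of $F_p$. Since $\rho_{F_p}$ makes no mistake on $F_p$, inequality (4) gives

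$$\mathbb E\rho_{F_p}\big(U_\varepsilon(A)^c\big)\le4^D\,\mathbb E\rho_{R'}\big(\{h:|E(h)\cap F|>\varepsilon,\ E(h)\cap F_p=\emptyset\}\big).$$

Given $R'$, the elements of $F$ belong to $F_p$ independently, each with probability at least $p/2$. The right side is therefore at most $4^De^{-p\varepsilon/2}=(4e^{-3})^D\le\frac12$.

Finally, $2p/q=12(a+D)/\varepsilon\le14(1+k/\varepsilon)$. Thus (8) yields

$$\mu(U_\varepsilon(A))\ge\tfrac12\big(14e(1+k/\varepsilon)\big)^{-D}.$$

This implies the first bound in (7), because $28e<80$. ∎

**Lemma 9.** *Assume the mass condition, and let $\varepsilon\ge\eta\ge6D$.*

*(a) A subfamily of $\mathcal M_\eta$ whose distinct members satisfy $|A\triangle A'|>6\varepsilon$ has at most $(80(1+k/\varepsilon))^D$ members.*

*(b) $\log|\mathcal M_\eta|\le5D+\sqrt{D(k+\eta)}$.*

*Proof.* Suppose $A,A'\in\mathcal M_\eta$ and $h\in U_\varepsilon(A)\cap U_\varepsilon(A')$. By the definition of $k$,

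$$k\le|E(h)|\le|A\cap A'|+2\varepsilon.$$

It follows that

$$|A\triangle A'|=|A|+|A'|-2|A\cap A'|\le2(k+\varepsilon)-2(k-2\varepsilon)=6\varepsilon.$$

For a family as in (a), the sets $U_\varepsilon(A)$ are therefore disjoint, and (a) follows from (7).

If $A$ is minimal, then $U_0(A)=\{h:E(h)=A\}$. These sets are disjoint for distinct $A\in\mathcal M$. The second bound in (7), with $\varepsilon=\eta$, gives (b) because $\log80<5$ and $\log(1+x)\le\sqrt x$. ∎

### B.2 Chaining

Let $S$ be a uniformly random $n$-element subset of $[2n]$, and let $S'$ be its complement. For $t\ge0$, put

$$\Delta=\sqrt{k(D+t)}+D+t.$$

For $\eta\ge6D$, Lemma 9(b) gives

$$\log|\mathcal M_\eta|\le5\Delta+\sqrt{\Delta\eta}.\tag{9}$$

**Lemma 10.** *Assume the mass condition. There is an absolute constant $C_0\ge6$ such that the following holds with probability at least $1-7e^{-t}$. Every $A\in\mathcal M$ that minimizes $|A\cap S|$ satisfies*

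$$A\in\mathcal M_{C_0\Delta}\qquad\text{and}\qquad|A\cap S'|\le k/2+C_0\Delta.$$

*Proof.* For $A\subseteq[2n]$, let $X_A=|A\cap S'|-|A\cap S|$. Generate $S$ by drawing a uniform perfect matching of $[2n]$ and selecting one element of each pair by a fair coin. Given the matching, $X_A-X_{A'}$ is a Rademacher sum whose squared coefficients add up to at most $2|A\triangle A'|$. Hoeffding's inequality gives, for $s\ge0$,

$$\mathbb P\Big(|X_A-X_{A'}|>2\sqrt{s\,|A\triangle A'|}\Big)\le2e^{-s}.\tag{10}$$

*Step 1: a fixed excess.* Fix $\eta\ge6D$ and $u\ge0$. Put $\varepsilon_i=2^i\eta$, and let $m\ge0$ be the least integer with $\varepsilon_m\ge k$. Then $\varepsilon_m\le2k+\eta$.

For $0\le i\le m$, let $\mathcal N_i$ be a maximal subfamily of $\mathcal M_\eta$ with pairwise distances greater than $6\varepsilon_i$. Since $k/\varepsilon_i\le2^{m-i}$, Lemma 9(a) gives $\log|\mathcal N_i|\le6D(m-i+1)$.

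Link each member of $\mathcal M_\eta$ to a nearest member of $\mathcal N_0$. These initial links have length at most $6\eta$. For $i<m$, link each member of $\mathcal N_i$ to a nearest member of $\mathcal N_{i+1}$. Link each member of $\mathcal N_m$ to $\emptyset$. Every link leaving $\mathcal N_i$ has length at most $12\varepsilon_i$. For $i=m$, this holds because $k+\eta\le2\varepsilon_m$.

Apply (10) to the initial links with $s=\log|\mathcal M_\eta|+u$, and to the links leaving $\mathcal N_i$ with $s=7D(m-i+1)+u$. The total failure probability is at most $4e^{-u}$. Outside the failure event, summing along the links gives

$$\begin{aligned}\max_{A\in\mathcal M_\eta}|X_A|&\le2\sqrt{6\eta(\log|\mathcal M_\eta|+u)}+\sum_{l\ge0}2\sqrt{12\varepsilon_m2^{-l}\big(7D(l+1)+u\big)}\\&\le C\sqrt{\eta\log|\mathcal M_\eta|}+C\sqrt{(k+\eta)(D+u)}.\end{aligned}\tag{11}$$

*Step 2: all excesses.* For each integer $j\ge0$, use (11) with $\eta_j=6\cdot2^j\Delta$ and $u=t+j$. All these bounds hold together with probability at least $1-7e^{-t}$. By (9) and the definition of $\Delta$,

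$$\log|\mathcal M_{\eta_j}|\le8\cdot2^{j/2}\Delta,\qquad(k+\eta_j)(D+t+j)\le7(1+j)2^j\Delta^2.$$

Hence $|X_A|\le C_12^{3j/4}\Delta$ on $\mathcal M_{\eta_j}$, for an absolute constant $C_1$.

Given $A\in\mathcal M$, take the least $j$ with $A\in\mathcal M_{\eta_j}$. Then $2^j\Delta\le\Delta+(|A|-k)/3$. Since $C_1x^{3/4}\le x+C_1^4$ for $x\ge0$, we obtain, with $C_2=1+C_1^4$,

$$|X_A|\le\frac{|A|-k}3+C_2\Delta\qquad\text{for all }A\in\mathcal M.\tag{12}$$

*Step 3: empirical minimizers.* Let $A^\star$ be an error set of size $k$, so that $A^\star\in\mathcal M$. Suppose $A\in\mathcal M$ and $|A\cap S|\le|A^\star\cap S|$. Since $2|A\cap S|=|A|-X_A$, inequality (12) gives

$$|A|-k\le X_A-X_{A^\star}\le\frac{|A|-k}3+2C_2\Delta.$$

Thus $|A|-k\le3C_2\Delta$ and $|X_A|\le2C_2\Delta$. Finally, $|A\cap S'|=(|A|+X_A)/2\le k/2+\frac52C_2\Delta$. ∎

We will use the following observation. If $h$ is an ERM on $S$, choose $A\in\mathcal M$ with $A\subseteq E(h)$. Since $A$ is itself an error set, the optimality of $h$ implies that

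$$A\cap S=E(h)\cap S,\qquad\text{and }A\text{ minimizes }|A\cap S|.\tag{13}$$

In particular, every largest feasible subset $T\subseteq S$ has the form $T=S\setminus A$ for such an $A$. To see this, apply (13) to a hypothesis with no mistake on $T$.

### B.3 From the population to the distribution

Now draw $W\sim P^{2n}$ independently of $S$. The examples indexed by $S$ and by $S'$ form two independent samples from $P^n$. Let $\hat h$ be trained on the first.

**Lemma 11.** *Let $b\ge1$ and $g\ge0$ be deterministic. Suppose that for every $W$, with conditional probability at least $1-8e^{-t}$,*

$$|E(\hat h)\cap S'|\le k/2+b\Delta+g.$$

*Put $\Gamma=\sqrt{nL^\star(D+t)}+D+t$. Then $nL(\hat h)\le nL^\star+Cb\,\Gamma+2g$ with probability at least $1-10e^{-t}$.*

*Proof.* Fix $h_0$ with $L(h_0)\le L^\star+1/n$. By Bernstein's inequality, with probability at least $1-e^{-t}$,

$$k\le|E(h_0)|\le2nL(h_0)+2\sqrt{nL(h_0)t}+t\le2nL^\star+C\Gamma.$$

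On this event $\Delta\le C\Gamma$, because $D+t\le\Gamma$. If the event in the hypothesis also holds, then $N=|E(\hat h)\cap S'|$ is at most $nL^\star+Cb\Gamma+g$.

The second sample is independent of $\hat h$. By the Chernoff bound, with probability at least $1-e^{-t}$ we have $nL(\hat h)\le N+\sqrt{2nL(\hat h)t}$. This implies $nL(\hat h)\le N+\sqrt{2Nt}+2t$. The claim follows from

$$\sqrt{2Nt}\le\sqrt{2nL^\star t}+(Cb\Gamma+g)+t/2.\qquad\blacksquare$$

In every application we take $t=\log(10/\delta)$, so that $\Gamma/n\le C\,\Phi(D)$.

## C Proofs of Section 3

### C.1 Proof of Theorem 3

Fix $W$. By Lemma 8, it satisfies the mass condition. We first show that, for every fixed $A\in\mathcal M$ and $u\ge0$,

$$\mathbb E_S\,\rho_{S\setminus A}\big(U_u(A)^c\big)\le4^De^{-u/4}.\tag{14}$$

We may assume $u<2n$, since otherwise the left side vanishes. Let $R$ be a $\frac12$-thinning of $S$. Then $R\setminus A$ is a $\frac12$-thinning of the feasible set $S\setminus A$. By (4), the left side of (14) is at most

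$$4^D\,\mathbb E_{S,R}\,\rho_{R\setminus A}\big(\{h:|E(h)\setminus A|>u,\ (E(h)\setminus A)\cap S=\emptyset\}\big).$$

Given $R$, the set $S\setminus R$ is a uniform subset of $[2n]\setminus R$ of size $n-|R|$. Hence $S$ avoids any fixed set of more than $u$ indices with conditional probability at most $(1-u/(2n))^{n-|R|}$. The variable $n-|R|$ is binomial with parameters $n$ and $\frac12$. The expectation of this bound is therefore $(1-u/(4n))^n\le e^{-u/4}$, which proves (14).

Choose

$$u=4\big(\log|\mathcal M_{C_0\Delta}|+D\log4+t\big).$$

By (9), $u\le C\Delta$. Write the learner's subsample as $T=S\setminus\hat A$, with $\hat A$ as in (13). We can choose $\hat A$ before $\hat h$ is drawn. On the event of Lemma 10, we have $\hat A\in\mathcal M_{C_0\Delta}$. The probability that this event holds and $\hat h\notin U_u(\hat A)$ is at most

$$\sum_{A\in\mathcal M_{C_0\Delta}}\mathbb E_S\,\rho_{S\setminus A}\big(U_u(A)^c\big)\le e^{-t}.$$

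Thus, with probability at least $1-8e^{-t}$,

$$|E(\hat h)\cap S'|\le|\hat A\cap S'|+|E(\hat h)\setminus\hat A|\le k/2+C\Delta.$$

Lemma 11 completes the proof. ∎

### C.2 Proofs of Theorem 1 and Corollary 4

The first statement of Theorem 1 follows from Proposition 2(i) and Theorem 3.

For the second, let $\psi(s)$ be the right side of the first statement with $\log(1/\delta)$ replaced by $s$. This function is increasing and concave. Put

$$Y=\min\{s\ge0:L(\hat\theta)\le\psi(s)\}.$$

The learner does not depend on $\delta$, so $\mathbb P(Y>s)\le e^{-s}$ for all $s>0$. Hence $\mathbb EY\le1$ and $\mathbb Ee^{Y/2}\le2$. By the inequalities of Jensen and Markov, $\mathbb E[Y\mid\text{sample}]\le2\log(2/\delta)$ with probability at least $1-\delta$. On that event, concavity gives

$$\int L\,d\hat\rho\le\psi\big(2\log(2/\delta)\big)\le L^\star+C\,\Phi(d).$$

This proves Theorem 1.

For Corollary 4(i), the problem with examples $(z,u)$ is convex, and $\mathbb P(f(\theta,z)\ge u)=\mathbb Ef(\theta,z)$.

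For Corollary 4(ii), the argument above gives $\mathbb EL(\hat\theta)\le\psi(1)$. The expected loss after $m\ge1$ examples is therefore at most $L^\star+C\sqrt{L^\star d/m}+Cd/m$. Bound the loss by $1$ when $m<d$, and sum over $m<n$. ∎

## D Proofs of Section 4

### D.1 The mass condition from the hollow star number

We use two standard bounds for a set family of VC dimension at most $d\ge1$ on $m$ points. By the Sauer–Shelah lemma, it has at most $(e(1+m/d))^d$ members. By Haussler (1995), for $0<\xi\le m$, a subfamily with pairwise Hamming distances at least $\xi$ has at most $e(d+1)(2em/\xi)^d\le(30m/\xi)^d$ members. The error sets of a class of VC dimension $d$ have VC dimension at most $d$.

**Lemma 12.** *If $\mathcal H$ has VC dimension $d\ge1$ and hollow star number $\kappa<\infty$, then every population satisfies the mass condition with $D=d\kappa\log(e\kappa)$.*

*Proof.* Put $a=k+\varepsilon$, and let $\mathcal A$ be the family of error sets of size at most $a$. Let $\xi\in\{\varepsilon/\kappa,0\}$. For each $Y\subseteq[2n]$ with $|Y|\le\kappa a$, fix a family $\mathcal C(Y)\subseteq\mathcal A$ such that every $A\in\mathcal A$ has some $A'\in\mathcal C(Y)$ with $|(A\triangle A')\cap Y|\le\xi$. Applying the two standard bounds to the traces on $Y$, we can ensure $|\mathcal C(Y)|\le N$, where

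$$N=\big(30\kappa^2(1+k/\varepsilon)\big)^d\ \text{ if }\xi=\varepsilon/\kappa,\qquad N=\big(e(1+\kappa a/d)\big)^d\ \text{ if }\xi=0.$$

Fix $A_0\in\mathcal A$. Given $A\in\mathcal A$, define $A_1,\dots,A_\kappa$ as follows. Put $Y_j=A_0\cup\dots\cup A_{j-1}$, and choose $A_j\in\mathcal C(Y_j)$ with $|(A\triangle A_j)\cap Y_j|\le\xi$. As $A$ varies, at most $N^\kappa$ sequences arise.

Let $G$ be the set of indices that lie in at least two of $A_0,\dots,A_\kappa$. Each index of $G$ lies in $A_j\cap Y_j$ for some $j\ge1$, so $|G\setminus A|\le\kappa\xi$.

A set of at most $\kappa$ indices outside $G$ meets at most $\kappa$ of the $\kappa+1$ error sets $A_j$. It avoids one of them and is therefore feasible. Thus the complement of $G$ contains no hollow star, and so it is feasible. For each sequence, choose one hypothesis $h$ with $E(h)\subseteq G$.

We have found at most $N^\kappa$ hypotheses, and every set $U_{\kappa\xi}(A)$ with $A\in\mathcal A$ contains one of them. Let $\mu$ and $\mu'$ be the uniform distributions on these hypotheses for $\xi=\varepsilon/\kappa$ and $\xi=0$, respectively.

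It remains to compare constants. Put $\lambda=\log(e\kappa)\in[1,\kappa]$. Then $80^\lambda\ge80\kappa^4$ and $\kappa a/d\le\kappa^3a/D$. Consequently,

$$30\kappa^2\Big(1+\frac k\varepsilon\Big)\le\Big(80\Big(1+\frac k\varepsilon\Big)\Big)^\lambda,\qquad e\Big(1+\frac{\kappa a}d\Big)\le\Big(80\Big(1+\frac aD\Big)\Big)^\lambda.$$

Raising both inequalities to the power $d\kappa$ gives (7). ∎

### D.2 Proofs of Theorem 5 and Theorem 6(i)

For halfspaces, Proposition 2(ii) and Lemma 8 give the mass condition with $D=d$. For a general class, Lemma 12 gives it with $D=d\kappa\log(e\kappa)$. In both cases the error sets have VC dimension at most $d$.

Fix $W$. Let $\hat h$ be an ERM on $S$, and choose $\hat A\subseteq E(\hat h)$ as in (13). Then $E(\hat h)\setminus\hat A$ avoids $S$. There are at most $(e(1+2n/d))^{2d}$ differences of two error sets. A fixed set of more than $g$ indices avoids $S$ with probability at most $2^{-g}$. Hence, with probability at least $1-e^{-t}$,

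$$|E(\hat h)\setminus\hat A|\le g:=\frac{2d\log(e(1+2n/d))+t}{\log2}.$$

Together with Lemma 10, this gives $|E(\hat h)\cap S'|\le k/2+C_0\Delta+g$ with probability at least $1-8e^{-t}$. Lemma 11 completes both proofs. ∎

### D.3 Proof of Theorem 6(ii)

Bousquet et al. (2020, Sections 2 and 3) prove that a closed class with finite $d$ and $\kappa$ has a proper learner with realizable sample complexity

$$O\Big(\frac{\kappa^2}{\beta}\big(d\log(e\kappa)+\log(1/\delta)\big)\Big)$$

at error $\beta$ and confidence $1-\delta$. Their learner uses neither $\beta$ nor $\delta$. Thus there is $b=b(d,\kappa)\ge1$ such that, on $m$ independent examples from a realizable distribution, its error exceeds $\beta$ with probability at most $e^{1-m\beta/b}$. Call this the base learner, and let it output a fixed hypothesis when $m=0$.

Our learner proceeds as follows.

1. Find a largest feasible subsample $T$ of the training sample.
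2. Draw $J_1,\dots,J_n$ independently and uniformly from $[2n]$. Draw a uniform injection $\phi$ from their set of values into the training sample.
3. Run the base learner on those terms of $\phi(J_1),\dots,\phi(J_n)$ that lie in $T$.

Fix $W$. Since $S$ is uniform, $\phi$ is distributed as the restriction of an independent uniform permutation of $[2n]$. The indices $\phi(J_1),\dots,\phi(J_n)$ are therefore independent and uniform on $[2n]$.

For a fixed $A\in\mathcal M$ with complement $F$, let $h_A$ be the output of the base learner on the terms that lie in $F$. Their number $m$ is binomial with mean $|F|/2$. Given $m$, they are independent and uniform on the feasible set $F$. For $0<u<|F|$, the inequality $1-e^{-x}\ge x/2$ on $[0,1]$ gives

$$\mathbb P\big(|E(h_A)\setminus A|>u\big)\le e\,\mathbb Ee^{-mu/(b|F|)}\le e^{1-u/(4b)}.$$

For $u\ge|F|$, this probability is zero.

By (13), our learner outputs $h_{\hat A}$ for some $\hat A\in\mathcal M$ that minimizes $|A\cap S|$. Take

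$$u=4b\big(1+t+\log|\mathcal M_{C_0\Delta}|\big),$$

which is at most $Cb\Delta$ by Lemma 12 and (9). Lemma 10 and a union bound over $\mathcal M_{C_0\Delta}$ give $|E(\hat h)\cap S'|\le k/2+Cb\Delta$ with probability at least $1-8e^{-t}$. Apply Lemma 11, and note that $\Phi(D)\le D\,\Phi(1)$. ∎

### D.4 Proofs of Theorem 6(iii) and Corollary 7

Let $z_1,\dots,z_s$ be a hollow star. Every hypothesis errs on at least one of these examples, and for each $i$ some hypothesis errs only on $z_i$. Put

$$\alpha=\sqrt{\frac{(s-1)\log s}{2n}}\le\frac12.$$

Let $P_i$ give mass $(1-\alpha)/s$ to $z_i$ and spread the remaining mass equally over the other examples. Under $P_i$, we have $L^\star=(1-\alpha)/s$. Let $\mathcal G_i$ be the event that, among the $s$ examples, the learner's output errs only on $z_i$. Outside $\mathcal G_i$, its excess risk under $P_i$ is at least

$$\frac\alpha s\ge\frac12\sqrt{\frac{\log s}{ns}}\ge\frac12\sqrt{\frac{L^\star\log s}n}.$$

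Let $P_0$ be uniform on the star. The events $\mathcal G_i$ are disjoint, so one of them has probability at most $1/s$ when the sample is drawn from $P_0^n$. Also $\chi^2(P_i\,\|\,P_0)=\alpha^2/(s-1)$. By the Cauchy–Schwarz inequality, the probability of that $\mathcal G_i$ under $P_i^n$ is at most

$$\sqrt{\frac1s\Big(1+\frac{\alpha^2}{s-1}\Big)^n}\le s^{-1/4}\le\frac12.$$

This proves Theorem 6(iii).

In Corollary 7, statement 1 implies statement 2 by Theorem 6(i), and statement 2 implies statement 3. Suppose statement 3 holds and there is a hollow star of size $s\ge16$. Events of probability at least $2/3$ and at least $1/2$ must intersect. Theorem 6(iii) therefore gives, for all large $n$,

$$\tfrac12\sqrt{\log s}\le C_{\mathcal H}+r_n\sqrt{2sn}.$$

Letting $n\to\infty$ yields $s\le\exp(4C_{\mathcal H}^2)$, so the hollow star number is finite. ∎
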